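\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{cite,microtype,hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\tilde O}

\title{Relevant Points and Compressed Delaunay Triangulations\\ in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point of a nearest-neighbor training set is \emph{relevant} when its Voronoi cell shares a wall with the cell of a differently labeled point. In three dimensions there can be quadratically many walls. We show that the relevant points among $n$ points with integer coordinates of magnitude at most $U$ can nevertheless be found in expected time $O(n^{3/2}\log^{O(1)}U)$. The reason is a structure theorem: the Delaunay triangulation of any such set in general position can be partitioned into $O(n^{3/2}\log^{O(1)}U)$ joins of two paths. We construct this partition in the same time bound, without listing the tetrahedra. We also give a matching reduction: an $O(n^\gamma)$-time algorithm for relevant points would compute min-plus products of $m\times m$ matrices of polynomially bounded integers in time $O(m^{2\gamma}\log m)$.
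\end{abstract}

\section{Introduction}

A nearest-neighbor classifier stores a set of labeled training points and answers each query with the label of the closest one~\cite{CovHar}. Its answers are determined by the \emph{relevant points}, those that the Delaunay graph connects to a point with another label. The other points can all be discarded without changing any answer~\cite{Epp}.

In the plane, the relevant points can be read from the Delaunay triangulation in $O(n\log n)$ time. Three is the first dimension in which this approach becomes expensive. If $n/2$ points are spaced evenly along each of two skew lines, then every point of one line is adjacent to every point of the other. Output-sensitive algorithms avoid building the triangulation, but they too take quadratic time when many points are relevant.

Although the triangulation of two skew lines is large, it is easy to describe. It is the \emph{join} of two paths $a_0\dots a_i$ and $b_0\dots b_j$, the set of $ij$ tetrahedra $a_{r-1}a_rb_{s-1}b_s$. In this paper we show that, for points of bounded precision, all very large three-dimensional Delaunay triangulations are built from comparatively few joins. This leads to an algorithm for relevant points with exponent $3/2$, and we give evidence that this exponent is hard to improve.

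\subsection{New results}

Our input consists of $n$ distinct points with integer coordinates in $[-U,U]$. We write $\Ot$ to hide factors of $\log^{O(1)}U$. As $n=O(U^3)$, these include all powers of $\log n$. After a perturbation to general position, we proceed as follows.

\begin{algorithm}[compressed Delaunay triangulation]
\label{alg:main}
~\\[-3ex]
\begin{enumerate}
\item Split the points at random into two halves and process each half recursively. The results are used to answer nearest-neighbor queries in the steps below.
\item Sweep a plane through the Voronoi diagram. Whenever it reaches a Delaunay triangle with no marked edge, mark all three edges of the triangle. Skip the tetrahedra at which two marked edges merely pass each other.
\item Sweep again, collecting the skipped tetrahedra into joins of paths of marked edges.
\end{enumerate}
\end{algorithm}

Up to logarithmic factors, the work is proportional to $n$ plus the number of marked edges. The triangles that cause edges to be marked are edge-disjoint, so the analysis comes down to a question in discrete geometry: how many edge-disjoint triangles can a Delaunay triangulation have? We obtain the following results.

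\begin{itemize}
\item There are at most $\Ot(n^{3/2})$ edge-disjoint Delaunay triangles (\cref{thm:packing}). There can be $\Omega(n^{3/2})$, even when $U=n^{O(1)}$ (\cref{thm:tight}).
\item The Delaunay triangulation can be partitioned into $\Ot(n^{3/2})$ joins of paths, in expected time $\Ot(n^{3/2})$ (\cref{thm:compress}).
\item The relevant points can be found exactly in expected time $\Ot(n^{3/2})$, for any number of labels and with no general position assumption (\cref{thm:relevant}).
\item The min-plus product of two $m\times m$ matrices of polynomially bounded integers reduces to $O(\log m)$ relevant-point computations, each on $8m^2$ points with two labels (\cref{thm:hard}).
\end{itemize}

By the last result, our time bound corresponds to cubic time for min-plus products, and hence for all-pairs shortest paths and Boolean matrix multiplication. Polynomial improvements for these problems are known only through algebraic fast matrix multiplication. For min-plus products the first such improvement is very recent~\cite{AlmVas}, and an exponent below $1.499$ for relevant points would beat it.

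Our proofs use the bounded precision of the input, and we leave open whether the exponent $3/2$ holds for arbitrary real coordinates. The powers of the logarithm are large, and we have not tried to reduce them.

\subsection{Related work}

Let $k$ be the number of relevant points. Bremner et al.~\cite{Bre} found them in the plane in time $O(n\log k)$, and Clarkson~\cite{Cla} found them in any fixed dimension in time $O(\min(n^3,kn^2\log n))$. Eppstein~\cite{Epp} improved the latter bound using minimum spanning trees and inversion. His algorithm takes expected time $O((n\log n)^{4/3}+kn\log k)$ in $\R^3$, and Flores-Velazco~\cite{Flo} removed the first term. Our bound is smaller once $k$ exceeds $\sqrt n$ by a polylogarithmic factor. The whole triangulation can be listed in time nearly linear in its size~\cite{ChaSnoYap}. Cheng, Mo, and Ding~\cite{CheMoDin} recently computed one of its subgraphs, the minimum spanning tree, in near-linear time. \Cref{thm:hard} suggests that relevant points are substantially harder.

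Nevo, Santos, and Wilson~\cite{NevSanWil} inserted vertices into a join of two paths to obtain polyhedral 3-spheres with $\Omega(n^2)$ non-simplicial facets, and 4-polytopes with $\Omega(n^{3/2})$. Our lower bounds borrow the block layout of their second construction, but need different geometry because our points have no weights. Erickson~\cite{Eri} used well-separated pairs, depth orders, and M\"obius transformations to bound the size of Delaunay triangulations of dense point sets. Our upper bound starts from similar ingredients. We credit other techniques where we use them.

\section{Preliminaries}

\subsection{Delaunay triangulations and general position}

To handle degenerate inputs, we allow each site $p$ a tiny weight $\omega_p\ge0$, and compare distances from a point $q$ using $|q-p|^2+\omega_p$. The Delaunay faces are the faces of the lower convex hull of the \emph{lifted sites} $(p,|p|^2+\omega_p)\in\R^4$. Each is dual to the Voronoi face in which the cells of its vertices meet. A \emph{wall} is a two-dimensional Voronoi face.

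We assume that $U$ exceeds a large constant. Call a set of sites in $[-U,U]^3$ \emph{tame} if its sites are at least $1/2$ apart, its weights are at most $U^{-c_0}$ for a large absolute constant $c_0$, all its numbers are rationals of $O(\log U)$ bits, no four sites are coplanar, and no five lifted sites lie in a hyperplane. Unweighted integer sets in general position are tame, and so are subsets of tame sets.

\begin{lemma}
\label{lem:tame}
Finding the relevant points of an integer training set reduces to finding the relevant points of $O(\log n)$ tame sets of $n+4$ sites, with $U$ replaced by $U^{O(1)}$.
\end{lemma}

\begin{proof}
Number the labels in binary. For each bit position and bit value, color the sites having that value red and the rest blue. A site is relevant exactly when, in some coloring, it is red and shares a wall with a blue site. Add four red sites at the corners of a surrounding tetrahedron of size $U^{O(1)}$, large enough that part of every original wall survives.

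For an original red site $p$, let $K$ be its cell among the red sites alone. Let $\mu$ be the maximum of $|x-p|^2-|x-b|^2-\omega_b$ over $x\in K$ and blue sites $b$. Then $p$ shares a wall with a blue site exactly when $\mu>0$. Initially $\mu$ is a rational of $O(\log U)$ bits. Giving each blue site a small enough weight $\varepsilon=U^{-O(1)}$ therefore makes $|\mu|\ge\varepsilon$ without changing whether $\mu>0$.

Now move the $i$th site by $\varepsilon'(i,i^2,i^3)$, for a much smaller $\varepsilon'=U^{-O(1)}$. Since $K$ lies between balls of radii $1/2$ and $U^{O(1)}$ about $p$, this changes $\mu$ by at most $\varepsilon'U^{O(1)}<\varepsilon$. It also produces general position, by a standard argument~\cite{SeiPerturb}. No four points of the positive moment curve are coplanar and no five are cospherical, so each determinant in question is a nonzero polynomial in $\varepsilon'$, of constant degree and with $O(\log U)$-bit coefficients.
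\end{proof}

Until \cref{thm:relevant}, all sets of sites are tame.

\subsection{Sweeps and flips}

Call the direction $(1,M,M^2)$ \emph{vertical}, for a large enough $M=U^{O(1)}$. Then no Voronoi edge is horizontal and no two Voronoi vertices have the same height. We think of height as time. A Delaunay face is \emph{alive} at time $t$ if its Voronoi face meets the horizontal plane at height $t$. By convexity it is alive during a single interval.

At a generic time $t$, the live faces project vertically to a triangulation $D_t$ of a fixed convex polygon. The initial triangulation $D_{-\infty}$ is the projection of the lower convex hull of the sites. When the plane passes the Voronoi vertex of a tetrahedron, that tetrahedron is \emph{flipped}: its lower facets are replaced by its upper facets. A flip inserts a vertex, deletes a vertex, or exchanges the diagonals of a quadrilateral. The \emph{birth} and \emph{death} of a face are the tetrahedra whose flips create and destroy it, if these exist.

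\subsection{Linear programming with a nearest-neighbor oracle}

We use the following result of Gr\"otschel, Lov\'asz, and Schrijver~\cite[Sections 6.4--6.5]{GLS}. Suppose that a polyhedron of fixed dimension is defined by inequalities of $\ell$ bits, and that an oracle returns a violated one for any rational point outside it. Then in $\ell^{O(1)}$ time and oracle calls one can optimize a linear function over the polyhedron, or detect infeasibility or unboundedness. One can also find an optimal dual solution supported on inequalities returned by the oracle.

\begin{lemma}
\label{lem:lp}
Suppose that nearest-neighbor queries take $\Ot(1)$ time, for rational query points of $\Ot(1)$ bits. Given at most three sites, we can decide in $\Ot(1)$ time whether they form a Delaunay face, and if so find its birth and death.
\end{lemma}

\begin{proof}
The intersection of their cells is defined by bisector inequalities, and a nearest-neighbor query finds a violated one if there is any. Minimize and maximize height over this intersection. A finite optimum is a Voronoi vertex. By general position, the dual solution names the remaining sites of its tetrahedron.
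\end{proof}

\section{Correctness}

In the next two subsections we assume the hypothesis of \cref{lem:lp}. The third shows how the recursive calls supply it.

\subsection{Every triangle gets a marked edge}

Our sweep resembles Seidel's shelling algorithm~\cite{SeiShell}, except that it ignores unmarked edges. It stores the live marked edges in circular order around each vertex, and keeps a priority queue of future tetrahedra ordered by time. To \emph{schedule} a set of sites is to apply \cref{lem:lp} to it, and to enqueue its birth and death if they exist and lie in the future.

\begin{algorithm}[marking sweep]
\label{alg:mark}
~\\[-3ex]
\begin{enumerate}
\item Mark the edges of $D_{-\infty}$, and schedule every site and every marked edge.
\item Initially and after every change below, schedule the triangle spanned by any two live marked edges that have become consecutive around a vertex.
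\item While the queue is nonempty, remove its earliest tetrahedron $\tau$ and do the following:
\begin{enumerate}
\item Update the circular orders for the marked edges that are born or die at $\tau$.
\item For each upper facet of $\tau$ in turn, if it has no marked edge, mark and schedule its three edges and insert them into the circular orders.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{lemma}
\label{lem:mark}
Throughout \cref{alg:mark}, each live triangle has a marked edge. Each tetrahedron that is never enqueued exchanges the diagonals of a quadrilateral, and its only marked edges at that time are two opposite sides.
\end{lemma}

\begin{proof}
We use induction on time. Step 3(b) maintains the first claim at enqueued tetrahedra, so consider one that is not enqueued. It is not the birth or death of a site or marked edge, so it exchanges two unmarked diagonals. If two adjacent sides were marked, they would be consecutive among the live marked edges at their common vertex. They span a facet of the tetrahedron, which would therefore have been enqueued. Both lower facets have a marked edge, so exactly two opposite sides are marked. Each upper facet contains one of them.
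\end{proof}

Let $H$ be the final set of marked edges, and let $\nu$ be the largest number of edge-disjoint Delaunay triangles. The triangles whose edges are marked in step 3(b) are edge-disjoint, so
\begin{equation}
\label{eq:H}
|H|\le 3n+3\nu.
\end{equation}
Each marked edge enters and leaves the circular orders at most once, making $O(1)$ pairs consecutive each time. Hence $O(n+|H|)$ tetrahedra are enqueued, and the sweep takes time $\Ot(n+|H|)$.

We now run the sweep again with all of $H$ marked from the start. No new edges are marked. We call the $O(n+|H|)$ tetrahedra enqueued in this run \emph{special} and the others \emph{ordinary}. \Cref{lem:mark} describes the ordinary tetrahedra in terms of the fixed set $H$.

\subsection{All tetrahedra are found}

A \emph{front} is a triangulation obtained from $D_{-\infty}$ by flipping Delaunay tetrahedra in any order, subject to each having all its lower facets present when it is flipped. A triangle can enter a front only through its birth, and leave only through its death.

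We flip the special tetrahedra in order of time and postpone ordinary ones until they are needed. This is the idea of Mantler and Snoeyink's lazy sweep for red--blue segment intersection~\cite{ManSno}. When $\tau$ is the next special tetrahedron, call an ordinary tetrahedron \emph{pending} if it is earlier than $\tau$ and has not been flipped. We will flip only pending tetrahedra before flipping $\tau$. Thus it is always possible to flip all pending tetrahedra in order of time, and doing so would produce the triangulation $D_t$ just before $\tau$.

A triangle is \emph{thin} if it has exactly one marked edge, its \emph{base}. The opposite vertex is its \emph{apex}. We regard the two sides of a marked edge as different bases. The thin triangles of a front, connected across unmarked edges, form paths and cycles that we call \emph{strips}. As one walks along a strip, each base is on the left or on the right. A maximal run of triangles with bases on the same side has a common apex, and we call it a \emph{fan}. By \cref{lem:mark}, an ordinary flip exchanges two consecutive bases on opposite sides of a strip and has no other effect on the strips.

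We store the bases of each fan in a balanced tree whose root records the apex. Each side of a live marked edge points to its tree leaf, or to its triangle if that is not thin. Each vertex stores its live marked edges, and the fans of which it is the apex, in angular order. Every triangle at a vertex $v$ has a marked edge at $v$ or belongs to one of these fans. So in logarithmic time we can find the triangle that covers a given direction at $v$, and in particular move between adjacent triangles.

Suppose that a lower facet of $\tau$ is absent from the front. Its birth is pending, so it is thin, with a base $e$ and an apex $b$. Pending flips only permute bases, so $e$ is the base of some thin triangle of the front. We bring the missing facet into the front as follows.

\begin{algorithm}[advancing a base $e$ to the apex $b$]
\label{alg:advance}
~\\[-3ex]
\begin{enumerate}
\item Compute the death of the current triangle on $e$. Call the direction in which this flip moves $e$ along its strip \emph{forward}.
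\item Repeat until the apex of $e$ is $b$:
\begin{enumerate}
\item Let $e=e_1,\dots,e_i$ be the bases from $e$ to the forward end of its fan. Let $f_1,\dots,f_m$ be the bases of the next fan. They form a path $b_0\dots b_m$ starting at the apex of $e$.
\item Search for $b$ on this path by its angle around the apex of that fan. Define $j$ by $b=b_j$ if it is found, and by $j=m$ otherwise.
\item Exchange the blocks $e_1,\dots,e_i$ and $f_1,\dots,f_j$ in the strip, and output their join.
\end{enumerate}
\end{enumerate}
\end{algorithm}

Once all lower facets of $\tau$ are present, we flip $\tau$ and output it as a join of two single edges. After the last special tetrahedron, all remaining tetrahedra count as pending. We then apply \cref{alg:advance} to each missing facet of the upper convex hull of the sites.

\begin{lemma}
\label{lem:joins}
This procedure partitions the Delaunay tetrahedra into $O(n+|H|)$ joins of paths, in time $\Ot(n+|H|)$.
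\end{lemma}

\begin{proof}
Imagine performing all pending flips. Bases on the same side of a strip keep their order. Two opposite bases are exchanged at most once, because together they determine a tetrahedron. Hence $e$ never reverses direction, and it passes $f_1,f_2,\dots$ until its apex is $b$. No apex repeats, so it passes at least $f_1,\dots,f_j$. Each of $e_2,\dots,e_i$ must pass these bases before $e$ does. All $ij$ tetrahedra of the join are therefore pending, and exchanging adjacent bases one pair at a time flips them in a valid order. These flips cannot remove a lower facet of $\tau$, whose death is $\tau$. At the end the front is the upper hull, so every tetrahedron has been flipped exactly once.

To count the joins, we count fans. Initially there are none, and each join changes their number by $O(1)$. In any repetition of step 2 other than the first and last, the entire fan of $e$ passes the entire next fan. The latter then merges with the fan passed in the preceding repetition, and the number of fans drops. There are $O(n+|H|)$ special flips and calls to \cref{alg:advance}, so there are $O(n+|H|)$ joins. Each needs $O(1)$ searches, splits, and concatenations of trees.
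\end{proof}

We keep the history of every memory cell, so that any past front can be searched with logarithmic overhead. We also keep immutable copies of the fan trees by path copying~\cite{DSST}. Each output path is represented by a root in the resulting acyclic graph of $\Ot(n+|H|)$ tree nodes.

\subsection{Nearest neighbors are found}

The stored fronts lag behind the triangulations $D_t$, but they let us search in any $D_t$. Below we break ties by perturbing times and directions infinitesimally.

\begin{lemma}
\label{lem:direction}
Given a time $t$, a vertex $v$ of $D_t$, and a direction $\theta$ pointing from $v$ into the polygon, we can find the triangle of $D_t$ that covers $\theta$ at $v$ in $\Ot(1)$ time, without using \cref{lem:lp}.
\end{lemma}

\begin{proof}
The triangles that ever cover $\theta$ at $v$ form a sequence, in which each is replaced by the next at its death. The stored fronts containing $v$ show a subsequence of it, with repetitions. Given one such front, binary search finds the join that next changes its triangle. That join gives us the triangle's death: in the notation of \cref{alg:advance}, it is $e_r\cup f_1$ for a triangle with base $e_r$, and $e_i\cup f_s$ for one with base $f_s$. An outer binary search now finds the last front whose triangle dies before $t$. If there is none, the first triangle is the answer. Otherwise the answer is a face of the next join.

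Say that $v$ is on one path of this join and that the other is $b_0\dots b_j$. For each of the at most two path neighbors $v'$ of $v$, the triangles $vv'b_s$ have consecutive lifetimes, so binary search on time leaves one candidate. The triangles $vb_{s-1}b_s$ are in angular order around $v$, so binary search on angle leaves one more. Discard candidates that do not cover $\theta$. Among the triangles of the join that cover $\theta$, all births and deaths lie in the join, except for the first birth, which is before $t$, and the last death, which is after $t$. We can therefore tell which candidate is alive.
\end{proof}

\begin{lemma}
\label{lem:closer}
Given a site $v$ and a query point $q$, in $\Ot(1)$ time and without using \cref{lem:lp}, we can find a site strictly closer to $q$ than $v$ or determine that there is none.
\end{lemma}

\begin{proof}
Let $t$ be the height of $q$. If $t$ is at or after the death of $v$, it suffices to test the other three vertices of that tetrahedron, since their bisectors with $v$ bound a cone whose highest point is its Voronoi vertex. The case of birth is symmetric.

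Otherwise the cell of $v$ meets the plane at height $t$ in a convex polygon $K$. The triangle given by \cref{lem:direction} is dual to the vertex of $K$ that is extreme in direction $\theta$. Fix a horizontal coordinate $x$. As $\theta$ turns from $+x$ to $-x$ along either semicircle, the $x$-coordinate of this vertex is monotone. Edges at $v$ differ in direction by at least $U^{-O(1)}$. So $O(\log U)$ bisections of $\theta$ find the edges of $K$ that meet the line $x=x(q)$, or the extreme vertex beyond which that line lies. We test the sites defining these edges or this vertex, and those defining the two unbounded edges if $K$ has them. If none is closer than $v$, then $q\in K$.
\end{proof}

To answer a nearest-neighbor query, we first answer it recursively in the first half chosen by \cref{alg:main}. We then apply \cref{lem:closer} until it finds no closer site, as in the Delaunay hierarchy~\cite{Dev}.

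\section{Analysis}

By \eqref{eq:H}, the main task is to bound $\nu$. We first reduce to triangles whose vertices lie in three tiny clusters. We then represent each triangle by three numbers, in such a way that triangles sharing a vertex usually agree closely in two of them. They thus behave like points on axis-parallel lines, and $n$ such lines have only $O(n^{3/2})$ triple crossings~\cite{LooWhi}.

Set $\delta=c_1/\log^4 n$ and $\rho=c_2\delta$, where $c_1$ and $c_2$ are small positive constants.

\subsection{Three clusters suffice}

Write points of $\R^4$ as $(u,h_1,h_2)$ with $u\in\R^2$. Let $e_A,e_B,e_C$ be three unit vectors at angles of $120^\circ$ in the plane $h_1=h_2=0$. The following is a version of well-separated pair decomposition~\cite{CalKos} for triples.

\begin{lemma}
\label{lem:clusters}
The Delaunay triangles can be partitioned into groups, each with three sets of sites $A,B,C$ that supply one vertex apiece to every triangle of the group, so that the sum of $|A|+|B|$ over all groups is $\Ot(n)$. For each group there is a projective map of the lifted sites, preserving the faces of their convex hull, after which:
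\begin{enumerate}
\item[(i)] $A$, $B$, and $C$ lie within distance $O(\rho)$ of $e_A$, $e_B$, and $e_C$;
\item[(ii)] any two sites satisfy $\bigl||p|^2-|p'|^2\bigr|\le\rho|p-p'|$;
\item[(iii)] each site is at distance at least $U^{-O(1)}$ from the plane through any three others.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $ab$ be the shortest side of a triangle $abc$, with length in $[2^i,2^{i+1})$. Record $i$ and the cubes containing $a$ and $b$ in a grid of side $\rho2^i$. Translate the center of the first cube to the origin, scale by $2^{-i}$, and project stereographically to the unit sphere in $\R^4$. The images of $a,b,c$ are at mutual distances $\Omega(1)$. Partition the sphere into $O(\rho^{-3})$ cells of diameter $\rho$, and record the cell containing $c$. Triangles with equal records form a group. A site plays the role of $a$ or $b$ in $O(\rho^{-6}\log U)$ groups.

A M\"obius transformation takes the vertices of one triangle of the group to $e_A,e_B,e_C$, and by compactness it can be chosen with distortion $O(1)$. The composition of all these maps is induced by a projective map taking the paraboloid to the sphere. On the convex hull of the lifted sites, with or without their weights, it distorts distances by at most $U^{O(1)}$, with an absolute constant in the exponent. This gives (iii), since any four lifted sites are affinely independent and have $O(\log U)$-bit coordinates. Without weights, (i) holds and the left side of (ii) is zero. The weights move the images by at most $U^{O(1)-c_0}$, which for large $c_0$ is far less than $\rho$ times their minimum separation.
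\end{proof}

Fix an edge-disjoint family of triangles in one group, and work in these coordinates. Write the plane of a triangle $T$ as $h_1=g_T(u)$, $h_2=\bar g_T(u)$. By (i), these affine functions have coefficients $O(\rho)$. Choose an affine function $f_T$ on $\R^4$ that vanishes on $T$ and is positive on the other sites. Its gradient in $(h_1,h_2)$ is nonzero, and we may choose these gradients to have distinct directions. After keeping a quarter of the family, rotating the $(h_1,h_2)$-plane, and scaling each $f_T$, we have
\[
f_T=h_2-\bar g_T(u)-t_T\bigl(h_1-g_T(u)\bigr)
\]
for distinct numbers $t_T\in[-1,1]$. Order the triangles by $t_T$.

Let $\varphi_{TS}$ be the restriction of $f_S/|t_S-t_T|$ to the plane of $T$, viewed as an affine function of $u$:
\begin{equation}
\label{eq:phi}
|t_S-t_T|\,\varphi_{TS}=\bar g_T-\bar g_S-t_S(g_T-g_S).
\end{equation}
Adding this to the same equation with $S$ and $T$ exchanged gives
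\begin{equation}
\label{eq:sum}
g_S-g_T=\varphi_{TS}+\varphi_{ST}\qquad\text{when }t_T<t_S.
\end{equation}
The function $\varphi_{TS}$ is nonnegative on the projection of $T$ to the $u$-plane, which contains the disk of radius $1/3$ about the origin. Its gradient therefore has length at most $3\varphi_{TS}(0)$.

Call $g_T(0)$ the \emph{position} of $T$, and let $d(S,T)=|g_S(0)-g_T(0)|$. By \eqref{eq:sum}, positions increase along our order. Moreover, $\varphi_{TS}$ and $g_S-g_T$ have magnitude at most $d(S,T)$ at the origin and gradients of length at most $3d(S,T)$. By \eqref{eq:phi}, the vertices of $S$ are then within $O(d(S,T))$ of the plane of $T$. So (iii) shows that all distances $d(S,T)$ lie between $U^{-O(1)}$ and $1$.

\subsection{Triangles with a common vertex are tangent or consecutive}

Use orthonormal coordinates $(x,y)$ in the $u$-plane, with the $y$-axis pointing toward $e_A$. Two triangles $S,T$ with the same vertex in $A$ are \emph{tangent} there if
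\[
|\partial_x(g_S-g_T)|\le\delta\, d(S,T).
\]
We call $S$ a \emph{skew partner} of $T$ at $A$ if they have the same vertex in $A$ and $|\partial_x\varphi_{TS}|>\delta\,d(S,T)/2$. By \eqref{eq:sum}, if two such triangles are not tangent, then one is a skew partner of the other. We make the same definitions at $B$ and $C$, rotating the coordinates accordingly. The next lemma is where we use the fact that the sites lie, very nearly, on a sphere.

\begin{lemma}
\label{lem:monotone}
Let $S$ be a skew partner of $T$ at $A$, with common vertex $a$. Let $R$ lie between $T$ and $S$, with $d(T,R)\le\delta\,d(T,S)/12$, and suppose that its vertex $a'$ in $A$ differs from $a$. Then $x(a')-x(a)$ is nonzero and has the sign of $\partial_x\varphi_{TS}$.
\end{lemma}

\begin{proof}
Put $d=d(T,S)$ and $s=|t_S-t_T|$, and write $t_R=\lambda t_T+\mu t_S$ with $\lambda,\mu>0$ and $\lambda+\mu=1$. The function $F=\lambda f_T+\mu f_S-f_R$ does not depend on $h_1$ or $h_2$. Evaluating it on the planes of $T$ and of $S$ gives
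\begin{equation}
\label{eq:F}
F=\mu s(\varphi_{TS}-\varphi_{TR})=\lambda s(\varphi_{ST}-\varphi_{SR}).
\end{equation}
Let $\Delta$ denote the change in a quantity from $a$ to $a'$. We have $\Delta f_T>0$, $\Delta f_S>0$, and $\Delta f_R<0$. Hence $\Delta F$ exceeds both $\lambda\Delta f_T$ and $\mu\Delta f_S$.

We first show that $\Delta u$ is nearly parallel to the $x$-axis. By \eqref{eq:F}, both $\Delta f_T$ and $\Delta f_S$ are $O(s|\Delta u|)$. The identity
\[
f_T-f_S=(t_S-t_T)(h_1-g_T)-s\varphi_{TS}
\]
then gives $|\Delta h_1|=O(|\Delta u|)$, and the formula for $f_T$ gives $|\Delta h_2|=O(|\Delta u|)$. Thus $|a'-a|=O(|\Delta u|)$. Now $|a'|^2-|a|^2=(a'+a)\cdot(a'-a)$, and $a'+a$ is within $O(\rho)$ of $2e_A$. Property (ii) yields $|\Delta y|=O(\rho|\Delta u|)$. It follows that $\Delta x\ne0$ and $|\Delta y|=O(\rho|\Delta x|)$.

Let $\psi=\varphi_{TS}-\varphi_{TR}$. The gradient of $\varphi_{TR}$ has length at most $\delta d/4$. So $\partial_x\psi$ has the sign of $\partial_x\varphi_{TS}$ and magnitude at least $\delta d/4$, while $|\partial_y\psi|\le6d$. For small enough $c_2$, the sign of $\Delta\psi$ is therefore that of $\Delta x\,\partial_x\psi$. But $\Delta\psi=\Delta F/(\mu s)$ is positive.
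\end{proof}

\begin{lemma}
\label{lem:windows}
After permuting the names $A,B,C$, we can keep an $\Omega(\delta/\log^3U)$ fraction of the family and partition it into \emph{windows} with the following properties.
\begin{enumerate}
\item[(a)] Within a window, the triangles containing any given vertex of $A$ or $B$ are consecutive.
\item[(b)] Triangles in different windows that share a vertex of $B$ or $C$ are tangent there.
\item[(c)] Every distance within a window is at most $\delta$ times every distance between triangles in different windows.
\end{enumerate}
\end{lemma}

\begin{proof}
For each triangle $T$ and cluster $X$, take the farthest skew partner $S$ of $T$ at $X$. Record the least power of two $r_X\ge d(T,S)$, the side of $T$ on which $S$ lies, and the sign of $\partial_x\varphi_{TS}$. If there is no skew partner, record $r_X=0$. There are $O(\log^3U)$ possible triples of records. Keep the triangles with the most common triple.

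Two kept triangles that share a vertex in $X$ and are more than $r_X$ apart are tangent. If instead two kept triangles are within $\delta r_X/24$ of each other, then one lies between the other and its partner, and \cref{lem:monotone} applies. So in any interval of positions of this length, whenever the vertex in $X$ changes, its $x$-coordinate moves strictly in one fixed direction. Equal vertices are therefore consecutive.

Name the clusters so that $r_A\ge r_B\ge r_C$. If $r_B=0$, make each triangle its own window. Otherwise, let the windows be intervals of positions of length $\delta r_B/24$, repeated with period $2r_B$, and discard the triangles outside them. Some translate retains a $\delta/48$ fraction. Different windows are more than $r_B$ apart, and (a)--(c) follow.
\end{proof}

\subsection{Few triangles are edge-disjoint}

The tangent lines to the unit circle at $e_B$ and $e_C$ meet at $-2e_A$. Define $\xi_A(T)=g_T(-2e_A)$, and define $\xi_B$ and $\xi_C$ in the same way. The \emph{width} of a function on a set of triangles is its maximum minus its minimum.

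\begin{lemma}
\label{lem:split}
Let $G$ be a set of kept triangles that meets at least two windows. Then one of $\xi_A,\xi_B,\xi_C$ has width $w>0$ on $G$, and differs by $O(\sqrt\delta\,w)$ on any two triangles of $G$ that share a vertex in either of the other two clusters.
\end{lemma}

\begin{proof}
Let $D$ be the width of position on $G$, and suppose that $S,T\in G$ share a vertex in $B$. Then $g_S-g_T$ vanishes at a point within $O(\rho)$ of $e_B$. If they are tangent, it follows that $g_S-g_T$ is $O(\delta D)$ at the points $-2e_A$ and $-2e_C$ of the tangent line at $e_B$. If not, they are in one window, so $d(S,T)\le\delta D$ and the same conclusion holds. Thus sharing a vertex in $B$ forces $\xi_A$ and $\xi_C$ to agree within $O(\delta D)$. Likewise, sharing a vertex in $C$ forces $\xi_A$ and $\xi_B$ to agree within $O(\delta D)$.

If $\xi_A$ has width at least $\sqrt\delta D$, we choose $\xi_A$. Otherwise we use the identities
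\[
3g_T(0)=\xi_A(T)+2g_T(e_A)=\xi_A(T)+\xi_B(T)+\xi_C(T).
\]
When $S$ and $T$ share a vertex in $A$, we have $|g_S(e_A)-g_T(e_A)|=O(\rho D)$. The first identity then gives $d(S,T)=O(\sqrt\delta D)$, so each of the three functions differs by $O(\sqrt\delta D)$ on $S$ and $T$. By the second identity, $\xi_B$ or $\xi_C$ has width at least $D$, and we choose that one.
\end{proof}

We now split recursively, choosing each cut by region growing~\cite{LeiRao}. Guth~\cite{Gut} used a related induction to extend the Loomis--Whitney inequality to nearly axis-parallel tubes.

\begin{lemma}
\label{lem:count}
An edge-disjoint family in one group has $\Ot\bigl(\sqrt{|A||B||C|}\bigr)$ triangles.
\end{lemma}

\begin{proof}
It suffices to bound the number $N\le n^2$ of triangles kept by \cref{lem:windows}. For a set $G$ of them that uses $a,b,c$ vertices from the three clusters, put $\Phi(G)=\sqrt{abc}$.

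Suppose that $G$ lies in one window. Successive triangles differ in their vertex in $A$ or in $B$, so property (a) gives $|G|\le a+b$. Edge-disjointness also gives $|G|\le\min(a,b)\,c$. Multiplying these bounds shows that $|G|\le\sqrt2\,\Phi(G)$.

Otherwise, divide the range of the function from \cref{lem:split} into $\Theta(\delta^{-1/2})$ equal intervals, each longer than the difference allowed by that lemma. Let $\eta=1/(4\log_2n)$. We claim that some interval other than the first and last holds at most $\eta$ times as many triangles as lie on its less populous side. If not, the number of triangles passed, starting from either end, would grow by a factor of $1+\eta$ per interval until the median is reached. There would then be only $O(\log^2n)$ intervals, which is false for small enough $c_1$.

Delete the triangles in such an interval, and recurse on the nonempty sets $G_1,G_2$ on its two sides. In two of the three clusters these sets have no common vertex, so Cauchy--Schwarz gives $\Phi(G_1)+\Phi(G_2)\le\Phi(G)$. Charge the deleted triangles to the smaller side. Each triangle is on a smaller side at most $\log_2N$ times, so at most $\eta N\log_2N\le N/2$ triangles are deleted in all. Summing over the leaves of the recursion gives $N/2\le\sqrt{2|A||B||C|}$.
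\end{proof}

\begin{theorem}
\label{thm:packing}
The Delaunay triangulation of a tame set of $n$ sites has $\Ot(n^{3/2})$ edge-disjoint triangles.
\end{theorem}

\begin{proof}
Use $\sqrt{|A||B||C|}\le(|A|+|B|)\sqrt n$ in \cref{lem:count}, and sum over the groups of \cref{lem:clusters}.
\end{proof}

\subsection{Time bounds}

\begin{theorem}
\label{thm:compress}
For a tame set of $n$ sites, and in particular for $n$ integer points in general position, \cref{alg:main} partitions the Delaunay tetrahedra into $\Ot(n^{3/2})$ joins of paths in expected time $\Ot(n^{3/2})$.
\end{theorem}

\begin{proof}
We handle sets of constant size by brute force. At any other node of the recursion, the sites closer to a query point than a given site are cut off by a halfspace in the lifting, so there are $O(n^4)$ such subsets. A subset of size $j$ avoids a random half with probability at most $2^{-j}$. Thus with probability $1-n^{-10}$, at every node, every such subset that avoids the first half has size $O(\log n)$. In this event each nearest-neighbor query applies \cref{lem:closer} $O(\log n)$ times per level and takes $\Ot(1)$ time. Otherwise it takes $\Ot(n)$ time, which contributes negligibly to the expectation.

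Querying both halves supplies the hypothesis of \cref{lem:lp} for their union. By \eqref{eq:H}, \cref{thm:packing}, and \cref{lem:joins}, a node with $s$ sites then produces $\Ot(s^{3/2})$ joins in $\Ot(s^{3/2})$ time. These times sum to $\Ot(n^{3/2})$.
\end{proof}

\begin{theorem}
\label{thm:relevant}
The relevant points of any labeled set of $n$ integer points in $[-U,U]^3$ can be found by a Las Vegas algorithm in expected time $O(n^{3/2}\log^{O(1)}U)$.
\end{theorem}

\begin{proof}
By \cref{lem:tame} we may assume that the input is tame and apply \cref{thm:compress}. Check the labels on marked edges and on edges of special tetrahedra directly. Every other Delaunay edge connects the two paths of a join, and every vertex of one such path is adjacent to every vertex of the other.

In the acyclic graph of tree nodes representing the paths, compute for each node up to two distinct labels that occur below it. For each join, send these labels from each of its two roots to the other. Propagate the received labels downward in topological order, retaining up to two distinct labels per node. A site has a differently labeled neighbor across a join exactly when it receives a label other than its own. This takes time linear in the size of the representation.
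\end{proof}

\section{Lower bounds}

Both lower bounds come from one construction. Points on two skew lines produce a grid of Voronoi walls. We divide this grid into $m^2$ blocks, and use two more points per block to hide all of the block except a narrow diagonal slit.

Let $X,Y,Z$ be $m\times m$ matrices with entries in $\{0,\dots,W\}$, where $W=m^{O(1)}$. Put $L=2W+1$ and $Q=(m+1)L$, and let $\lambda=c_3/Q^2$ for a small constant $c_3$. Define
\[
\alpha_{ik}=Li+X_{ik},\qquad \zeta_{ij}=Li+Z_{ij},\qquad
\theta^{+}_{kj}=-Y_{kj}-\tfrac12,\qquad \theta^{-}_{kj}=-W-\tfrac12 .
\]
On the lines $a(u)=(u,0,0)$ and $c(v)=(0,v,1)$, place the sites
\[
a_{ik}=a(k/m+\lambda^4\alpha_{ik}),\qquad c_{ij}=c(j/m+\lambda^2\zeta_{ij}).
\]
Flank each by two \emph{guards} on its own line, at distance $\lambda^4/4$ on the first line and $\lambda^2/4$ on the second. For each $k$, $j$, and sign $s=\pm1$, write $u_0=k/m$ and $v_0=j/m$, and add a \emph{blocker}
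\[
b^s_{kj}=(1-z)\,a(u_0)+z\,c(v_0)+s(\lambda,-\lambda^3,0).
\]
Here $z\in[\lambda^2/4,2\lambda^2]$ is chosen so that
\[
E(z)=\lambda^2+\lambda^6-2s\lambda zu_0+2s\lambda^3(1-z)v_0-z(1-z)(1+u_0^2+v_0^2)
\]
equals $2s\lambda^5\theta^s_{kj}$. Such a $z$ exists because $E$ has opposite signs, and magnitude $\Omega(\lambda^2)$, at the two ends of the interval. There are $8m^2$ sites in all.

\begin{lemma}
\label{lem:slit}
The cells of $a_{ik}$ and $c_{i'j}$ share a wall if and only if $i=i'$ and $X_{ik}+Y_{kj}<Z_{ij}$. This remains true if every site is moved by a sufficiently small distance $m^{-O(1)}$.
\end{lemma}

\begin{proof}
A sphere through the two sites is determined by the first two coordinates $(u,v)$ of its center. Write $u=k/m+\lambda^4\alpha$ and $v=j/m+\lambda^2\zeta$. The sphere has no guard in its interior exactly when
\begin{equation}
\label{eq:box}
|\alpha-\alpha_{ik}|\le1/8\quad\text{and}\quad|\zeta-\zeta_{i'j}|\le1/8 .
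\end{equation}
When these inequalities are strict, all other sites on the two lines are outside it.

Assume \eqref{eq:box}, and let $\Pi(p)$ be the squared distance from $p$ to the center minus the squared radius. For any blocker $b$, with parameters $u_0,v_0,s,z,\theta$, expanding the square gives
\begin{align*}
\Pi(b)&=(1-z)\Pi(a(u_0))+z\Pi(c(v_0))-2s\lambda(u-u_0)+2s\lambda^3(v-v_0)+E(z)\\
&=(1-z)(u-u_0)^2+z(v-v_0)^2-2s\lambda(u-u_0)+2s\lambda^3(v-v_0)+2s\lambda^5\theta+O(\lambda^6).
\end{align*}
If $u_0\ne k/m$, the first term is $\Omega(1/m^2)$ and the possibly negative terms are $O(\lambda)$. If $u_0=k/m$ and $v_0\ne j/m$, the second term is $\Omega(\lambda^2/m^2)$ and the possibly negative terms are $O(\lambda^3)$. In both cases the blocker is outside the sphere. The two remaining blockers satisfy
\begin{equation}
\label{eq:slit}
\Pi(b^s_{kj})=2s\lambda^5\bigl(\theta^s_{kj}-\alpha+\zeta+O(c_3)\bigr).
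\end{equation}
The number $\theta^s_{kj}-\alpha_{ik}+\zeta_{i'j}$ has magnitude at least $1/2$, so by \eqref{eq:box} it determines the sign of the parenthesis. Both blockers are therefore outside if $\theta^-_{kj}<\alpha_{ik}-\zeta_{i'j}<\theta^+_{kj}$, and otherwise one is inside. This condition is equivalent to the one in the lemma.

For the last claim, every sign used above has slack $m^{-O(1)}$ if we take $(\alpha,\zeta)=(\alpha_{ik},\zeta_{i'j})$ as the witness for a wall. Moving the sites by $\varepsilon$ changes the normalized coefficients of the four guard constraints and the equidistance equation by $O(\varepsilon/\lambda^4)$. These constraints then still confine the center to within $O(\varepsilon/\lambda^4)$ of its original region, so the signs persist.
\end{proof}

\begin{theorem}
\label{thm:hard}
Suppose that the relevant points of $n$ integer points in $\R^3$, with two labels and $U=n^{O(1)}$, can be found in time $O(n^\gamma)$ for some $\gamma>1$. Then the min-plus product of two $m\times m$ matrices of polynomially bounded integers can be computed in time $O(m^{2\gamma}\log m)$.
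\end{theorem}

\begin{proof}
Shift the entries of the matrices $X$ and $Y$ to be nonnegative, and let $W$ exceed twice the largest. For a given $Z$, compute the construction to $O(\log m)$ bits and scale it to integers. Label the sites $a_{ik}$ blue and all other sites red. By \cref{lem:slit}, $c_{ij}$ is relevant exactly when $\min_k(X_{ik}+Y_{kj})<Z_{ij}$. A binary search on all entries of $Z$ simultaneously finds the product in $O(\log m)$ rounds.
\end{proof}

\begin{theorem}
\label{thm:tight}
For infinitely many $n$ there are $n$ integer points in general position in $\R^3$, with $U=n^{O(1)}$, whose Delaunay triangulation has $\Omega(n^{3/2})$ edge-disjoint triangles.
\end{theorem}

\begin{proof}
Take $X=Z=0$, omit the blockers $b^-_{kj}$, and set $\theta^+_{kj}=0$. Consider the spheres through $a_{ik}$ and $c_{ij}$ with $\zeta=\zeta_{ij}$, as $\alpha-\alpha_{ik}$ runs from $-1/16$ to $1/16$. By \eqref{eq:slit}, the blocker $b^+_{kj}$ passes from outside to inside, while all remaining sites stay outside. This persists when the sites are moved into general position on a fine enough grid of spacing $m^{-O(1)}$. Hence $a_{ik}b^+_{kj}c_{ij}$ is a Delaunay triangle. Any two of its vertices determine $i$, $j$, and $k$, so we have $m^3$ edge-disjoint triangles on $7m^2$ sites.
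\end{proof}

\end{document}
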